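# Acute Triangulations of Three-Dimensional Euclidean, Spherical and Hyperbolic Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every compact three-dimensional polyhedron in Euclidean, spherical or hyperbolic space has a face-to-face triangulation in which all dihedral angles are acute.

## 1. INTRODUCTION

In [13], Wagner recalls that the volume of a spherical or hyperbolic tetrahedron can be reduced to the volumes of six orthoschemes. They are obtained by dropping a perpendicular from a vertex to the opposite face, and further perpendiculars from its foot to the sides of that face. In general some of the six must be counted negatively. They form a true dissection, whichever vertex is chosen, if the tetrahedron is *acute*, i.e., if all its dihedral angles are less than $\pi/2$. This leads to the question whether every tetrahedron, and hence every polyhedron, can be cut into acute tetrahedra.

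The weaker question for orthoschemes is Hadwiger's [7]. It has long been answered in $\mathbb E^3$ (see [2]) and was recently settled for Euclidean simplices of all dimensions [14]. Strictly acute triangulations are more constrained, since every interior edge must lie in at least five tetrahedra. Polyhedral surfaces have acute triangulations [3], whereas the $n$-cube has none for $n\ge4$ [9]. In dimension three they are known for space and for a slab [6], for the cube [9], [12], and for the regular octahedron [9]. To my knowledge, the general problem (cf. [2], [6], [9]) has remained open, even for a single Euclidean tetrahedron.

Let $X$ be $\mathbb E^3$, $\mathbb S^3$ or $\mathbb H^3$. A *polytope* is a compact convex three-dimensional polytope of $X$, contained in an open hemisphere if $X=\mathbb S^3$.

**Theorem.** *Let $K$ be a finite complex of polytopes of $X$, glued isometrically along faces. Then $K$ has a face-to-face subdivision into finitely many acute geodesic tetrahedra.*

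We note that this covers all finite unions of polytopes, convex or not, and all closed 3-manifolds of constant curvature. By [9], the statement is false in every higher dimension. The proof needs no computer. It gives no bound on the number of tetrahedra or on the distance of their angles from $\pi/2$.

The idea is as follows. A suitable layer of balls along a triangulated surface can be filled with acute tetrahedra so as to match *any* sufficiently fine acute triangulation of its inner side. Successive layers round off the edges of a polytope. Once the boundary is nearly smooth, stacks of thin slabs, alternating with further layers, carry it to a round sphere, which is coned off.

Protecting balls are familiar in mesh generation [1], [11], and the decomposition of a union of balls into joins goes back to [5]. The middle part of our slab has the combinatorics of the Frank–Kasper Z phase used in [6]. Lemma 2 is related to [4], but it also controls lengths and respects prescribed curves; its pair of vertices of degrees 5 and 7 is the usual dislocation of a triangular lattice.

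## 2. TRIANGULATION OF A SLAB

(a) The dihedral angle of a Euclidean tetrahedron $STUV$ at $ST$ is acute if and only if

$$\langle U-S,V-S\rangle\,|T-S|^2>\langle U-S,T-S\rangle\langle V-S,T-S\rangle. \tag{1}$$

The angles at the base are acute if the apex projects into the interior of the base. Hence a pyramid over an acute triangle, with lateral edges of equal length $\Lambda$, is acute if

$$4\Lambda^2\cos\alpha>s's'' \tag{2}$$

for each angle $\alpha$ of the base, $s',s''$ being the adjacent sides.

Next, suppose that two opposite edges are orthogonal, and that their common perpendicular, of length $\ell$, divides them into parts $p_1,p_2>0$ and $q_1,q_2>0$. In suitable coordinates the outer normals are $(-\ell,0,p_1)$, $(\ell,0,p_2)$, $(0,-\ell,-q_1)$, $(0,\ell,-q_2)$. So the tetrahedron is acute if

$$\ell^2>\max(p_1p_2,\,q_1q_2). \tag{3}$$

(b) By a *$\theta_0$-triangle* we mean a triangle with two sides of length 1 enclosing an angle $\theta\in[\theta_0,72^\circ]$. Consider a triangulation by $48^\circ$-triangles in a horizontal plane, and put $a=7/10$, $h=1/\sqrt{20}$. Place points $A$ at height $a$ over the circumcentres, $C$ at height $a+h$ over the vertices, and $E$ at height $a+2h$ over the midpoints of the edges.

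For a triangle $uvw$, let $A$ lie over its circumcentre and $B$ over that of its neighbour across $uv$. Let $C$ lie over $v$, and $E,E',E''$ over $vu,vw,uw$. Let $C'$ be the mirror image of $C$ in the plane of height $a+2h$. Take all tetrahedra

$$uvwA,\quad uvAB,\quad vCAB,\quad CEAB,\quad AEE'E'',\quad CC'EE',\quad CAEE' \tag{4}$$

and their mirror images in that plane.

**Lemma 1.** *These tetrahedra are acute. They triangulate the slab of height $2a+4h$ and induce the given triangulation on both of its sides.*

*Proof.* Let $D,D',D''$ be the points at height $a$ below $E,E',E''$. The segments $AD,AD',AD''$ cut the section of the prism over $uvw$ into three kites. The tetrahedron $uvwA$ and the pieces $uvAD$, $vCAD$ fill the prism up to the triangles $CAD$. What remains over each kite, up to height $a+2h$, is cut into five tetrahedra in the manner of a cube: $CAEE'$, $CEAD$, $CE'AD'$, a piece of $CC'EE'$ and a piece of $AEE'E''$. This gives the second assertion.

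Put $k=\sin^2(\theta/2)$. Let $R$ be the circumradius of $uvw$, $p$ half of any side, $q$ the distance of the circumcentre from any side, and $\alpha$ any angle. Then $p^2\in\{k,\frac14\}$, $R^2=1/(4-4k)$, and

$$0.165<p^2<0.346,\quad 0.19<q<0.37,\quad 0.299<R^2<0.382,\quad \cos\alpha>0.309 .$$

For $uvwA$ we use (2) with $\Lambda^2=R^2+a^2$. At a base angle it reads $R^2+a^2>\frac12$. At the apex it reads $\frac{2\cos\theta}{1+\cos\theta}+1.96\cos\theta>1$. Both inequalities hold.

Four types are covered by (3).

- For $uvAB$, we have $\ell=a>\max(p,q)$.
- For $vCAB$, we have $\ell=p>q$ and $ah<0.157<p^2$.
- For $CEAB$, the triangle $CDE$ is acute because $p>h$, and $\ell^2=4p^2/(20p^2+1)>0.15>q^2$.
- For $CC'EE'$, $\ell$ is an altitude of an acute triangle with base $EE'$, namely a half-size copy of $uvw$, and $\ell>0.37>h$.

In $AEE'E''$, the point $A$ projects to the orthocentre of $EE'E''$. Any two edges issuing from $A$ have inner product $4h^2-R^2\cos\alpha\cos\beta\cos\gamma$, where $\alpha,\beta,\gamma$ are the angles of $uvw$. This lies strictly between $0$ and $4h^2$, so (1) holds.

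It remains to treat $CAEE'$. Let $x,y$ be the vectors from $v$ to the midpoints of $vu,vw$, and put $(\mu,\nu,\kappa)=(|x|^2,|y|^2,\langle x,y\rangle)$. This triple is $(\frac14,\frac14,\frac14\cos\theta)$, $(\frac14,k,\frac k2)$ or $(k,\frac14,\frac k2)$. At $CE$ and at $CA$, respectively, (1) becomes

$$(\nu-h^2)(\mu+h^2)>(\kappa+h^2)(\mu-h^2),\qquad (\kappa+h^2)(R^2+h^2)>(\mu-h^2)(\nu-h^2).$$

In the three cases, the first inequality reduces to $\cos\theta<1$, to $k>\frac18$, and to $k(0.35-k)+0.025>0$. The second follows in each case from $R^2+h^2>\frac13$.

Let $q,q'$ belong to $vu,vw$, and let $\alpha$ be the angle at $v$. At $AE$, (1) becomes

$$(q'^2+2h^2)(q^2+4h^2)>(q^2+2h^2)(4h^2-qq'\cos\alpha).$$

With $r=q'/q>\frac12$, the difference of the two sides, divided by $q^2$, is at least

$$q'^2+2h^2(2r^2+r\cos\alpha-1)>0.036-0.035>0 .$$

The edges $CE'$ and $AE'$ are analogous. Finally, the angle at $EE'$ is acute if $d_1d_2<2h^2$, where $d_1,d_2$ are the horizontal distances of $C,A$ from $EE'$. Here $d_1$ is the altitude of $EE'E''$ on $EE'$, and $d_2$ is the distance of its orthocentre from $EE'$. So $d_1d_2$ is the product of the two parts into which the altitude divides $EE'$, which is at most $0.346/4<2h^2$. ∎

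Each tetrahedron in (4) depends on at most two adjacent triangles, and the proof used nothing else about the triangulation. The possible shapes form a compact set. They therefore stay acute and keep their orientation under all distortions below some absolute bound.

## 3. TRIANGULATION OF SURFACES

We shall twice use the following *degree principle*. Let a finite pure $n$-complex be mapped to $\mathbb R^n$, linearly and injectively on each simplex, and let a subcomplex be mapped homeomorphically onto the boundary of a polyhedral ball $P$. Suppose that each $(n-1)$-simplex of the subcomplex lies in exactly one $n$-simplex, on its inner side, and that every other lies in exactly two, on opposite sides. Then the complex triangulates $P$. Indeed, a generic point has one preimage if it lies in $P$ and none otherwise. Off the subcomplex the map has positive local degree, so it is open and hence injective.

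A *polygon* will be a compact disc with corners, carrying a smooth Riemannian metric. On a smooth closed surface, or on a finite union of polygons glued isometrically along sides, a *fine family* is a family of triangulations $T_m$, $m\to0$, which subdivide the polygons and satisfy, for some constant $M$:

- all edges have lengths between $m/M$ and $Mm$;
- all angles are at most $\pi/2-1/M$.

Triangles are understood to be straight, so the arcs of the sides are replaced by chords. The family is *regular* if all angles are at most $80^\circ$.

**Lemma 2.** *Let $\theta_0$ be $45^\circ$ or $48^\circ$, and let $S$ be such a union of polygons, with all corner angles in $[2\theta_0,180^\circ)$. Then $S$ has a fine family whose triangles, magnified by $1/m$, are uniformly within $o(1)$ of $\theta_0$-triangles, and whose edges along the sides have length $m(1+o(1))$.*

*Proof.* By a diagonal argument it suffices to achieve errors $O(\varepsilon)$ for a given $\varepsilon>0$ and all small $m$. Put $\zeta=e^{i\pi/3}$. A *frame* is an orientation-preserving linear map from $\mathbb C$ to an oriented Euclidean plane that takes the triangles of the lattice $\mathbb Z[\zeta]$ to $\theta_0$-triangles. We identify frames that differ by a rotation of $\mathbb C$ through a multiple of $60^\circ$.

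(a) We first construct a field of frames on each polygon. Divide each corner by short rays into two equal sectors if its angle is at most $144^\circ$, and into three otherwise. At some interior points, place small stars of five or seven equal sectors. All sector angles lie in $[\theta_0,72^\circ]$. After changing the metric by at most $\varepsilon$, keeping arc length on the sides, we may assume that the sectors are Euclidean.

In the sector $0\le r\le r_0$, $0\le\varphi\le\theta$, let the frame $L$ send $1$ and $\zeta$ to the unit vectors with arguments

$$\frac r{r_0}(\theta-60^\circ)\frac\varphi\theta\qquad\text{and}\qquad \theta-\frac r{r_0}(\theta-60^\circ)\Big(1-\frac\varphi\theta\Big).$$

For $r=r_0$ this is an isometry, and it is continuous from sector to sector. On the remaining parts of the sides, let $L$ be the isometry that sends $1$ to the unit tangent.

The only obstruction to extending these isometric frames over the rest of the polygon is a rotation number in $\frac16\mathbb Z$. A star changes it by $\pm\frac16$, so we can make it vanish. Thus $L$ is continuous except across the rays, and the unit tangents of rays and sides are images of powers of $\zeta$.

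(b) Next we construct a dislocation. Join the half-planes $\operatorname{Im}z\le0$ and $\operatorname{Im}z\ge0$ by inserting the half-strips

$$\{x+y\zeta\}\quad\text{and}\quad\{-x+y\zeta^2\}\qquad(x\ge0,\ 0\le y\le1)$$

along the positive and the negative real axis, and glue the two ends $x=0$ to each other. The resulting surface $\Sigma$ is tiled by lattice triangles. It has two cone points, with angles $300^\circ$ and $420^\circ$. A loop around both develops into a path with displacement $\zeta-\zeta^2=1$.

For $0\le t\le1$ put $\alpha=48^\circ+12^\circ t$. Let $G_t$ be linear on each of the six lattice sectors at $0$ and isometric on their rays. Let it open the three upper sectors to $\alpha$ and the three lower ones to $120^\circ-\alpha$, symmetrically about the imaginary axis. Put $u_\pm=G_t(\pm1)$, and let $w_\pm$ arise by turning $u_\pm$ upwards through $120^\circ-\alpha$. Define $\Psi_t$ to be $G_t$ on the lower half-plane, $xu_\pm+yw_\pm$ on the strips, and

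$$G_t(z)+\Big(1-\frac{\arg z}\pi\Big)w_++\frac{\arg z}\pi\,w_-$$

on the upper half-plane.

For $t=0$ we have $w_+=w_-=i$. So $\Psi_0$ is continuous on $\Sigma$, and its differential is a frame on each sector and strip. For general $t$, the map $\Psi_t$ is continuous off the glued ends. Its differential is within $O(1/\rho)$ of a frame, $\rho$ being the distance from the first cone point, and $d\Psi_1=I+O(1/\rho)$.

Given a frame $L$, join $I$ to $L$ by a Lipschitz path of frames $L_t$, $1\le t\le2$, and put $\Psi_t=L_t\Psi_1$ for these $t$. Now let

$$\Psi(z)=\Psi_{t(z)}(z),\qquad t(z)=\min\big(2,\max(0,\varepsilon\log(\varepsilon\rho))\big).$$

Since $|\partial_t\Psi_t|=O(\rho)$ and $|dt|\le\varepsilon/\rho$, on each lattice triangle $d\Psi$ is within $O(\varepsilon)$ of a fixed frame. Moreover $d\Psi\to L$ at infinity, uniformly in $L$. By rotating, scaling and subdividing $\Sigma$, we obtain the same with lattice triangles of side $m$ and any displacement $b=jm\zeta^n$, where $j\ge1$ and $n$ are integers.

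(c) Choose a smooth triangulation of $S$ having the rays in its 1-skeleton, and cut each parameter triangle into $N^2$ congruent ones. We let $N\to\infty$ with $m\le N^{-2}$. Label each edge $e$ by a point of $m\mathbb Z[\zeta]$ within $O(m)$ of $\int_eL^{-1}dx$. On rays and sides, choose the label in the same lattice direction as this integral. Seen from different adjacent triangles, a label then changes only by a power of $\zeta$.

The sum of the labels around a triangle is $b_1+b_2\zeta$, with $b_i\in m\mathbb Z$ and $b_i=o(1/N)$. Join the barycentre to the vertices, and label the new edges so that the three sums are $b_1$, $b_2\zeta$ and $0$. We do this so that all labels are within $o(1/N)$ of the corresponding integrals.

Let $\Delta$ be one of the resulting triangles, $b$ its sum, and $L$ the frame at its centre. If $b=0$, the labels are the sides of a plane triangle with vertices in the lattice, which we map affinely onto $\Delta$.

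If $b\ne0$, take the surface of (b) with displacement $b$, and let $\Psi$ send its first cone point to the centre of $\Delta$. Start from a lattice point whose image is within $o(1/N)$ of a vertex of $\Delta$, and lay off the three labels. This path goes once around both cone points, so it closes and bounds a cell. Since $b=o(1/N)$, on this path $\Psi$ differs from the linear parametrization of $\partial\Delta$ by a function of size $o(1/N)$ with Lipschitz constant $o(1)$. Extend this function over the cell with Lipschitz constant $o(1)$, and correct $\Psi$ by it.

The cells fit together into a surface tiled by equilateral triangles of side $m$, in which the rays and sides are lattice lines. On each tile, the differential of the map to $S$ is within $O(\varepsilon)+o(1)$ of a fixed frame. Inside a cell this follows from (b). For a tile meeting several cells it follows from the continuity of $L$, because no tile crosses a ray. Hence the images of the tiles, straightened, are positively oriented and have the required shape. By the degree principle, applied in a chart, they triangulate each polygon. ∎

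## 4. LAYERS OF BALLS

(a) A *body* is a compact smooth 3-manifold with corners $\Omega\subset X$ with the following properties:

- $\partial\Omega$ is a 2-sphere which is smooth or is divided into faces that are polygons;
- the inner normals of adjacent faces make angles in $(0,\pi/2]$;
- at each corner, the spherical triangle formed by the three normals has no obtuse angle.

The face angles at a corner are the supplements of the angles of this triangle, so they lie in $[90^\circ,180^\circ)$. The largest angle between normals of adjacent faces is the *bend* of $\Omega$.

Let $T$ belong to a fine family on $\partial\Omega$. A *filling* of $T$ is a finite abstract complex of acute geodesic tetrahedra with vertices in $\Omega$, in which each triangle of $T$ lies in exactly one tetrahedron, on its inner side, and every other triangle lies in exactly two, on opposite sides.

A system of balls centred at the vertices of $T$ is a *layer* if:

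(i) the open balls cover $\partial\Omega$;

(ii) whenever a point of $\Omega$ lies in no open ball, the centres of the spheres through it, if any, span a simplex of $T$;

(iii) for each triangle $\sigma$ of $T$, its three spheres have exactly one common point $y_\sigma$ in $\Omega$; this point lies on the inner side of $\sigma$, lies in no other closed ball, and spans an acute tetrahedron with $\sigma$.

Let $\Omega'$ be what remains of $\Omega$ when the open balls are removed.

**Lemma 3.** *For a layer, $\Omega'$ is a body, and its bend is the largest of the angles $uy_\sigma v$ with $u,v$ vertices of $\sigma$. If $T'_m$ is any fine family on $\partial\Omega'$ and $m$ is small, then every filling of $T'_m$ extends to a filling of $T$.*

*Proof.* By (i)–(iii), $\Omega'$ is bounded by the spheres, these meet transversally, and the corners are the points $y_\sigma$. The circle belonging to an edge $uv$ carries exactly two corners, so it contributes one arc. The part of $\partial\Omega'$ on the sphere about $u$ is bounded by a single cycle of arcs, so it is a disc. Thus $\partial\Omega'$ is the cell complex dual to $T$. The normal triangle at $y_\sigma$ is congruent to the vertex figure of an acute tetrahedron. This proves the first assertion.

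Now add the following tetrahedra to the filling:

- $uvwy_\sigma$, for each triangle $\sigma=uvw$ of $T$;
- $uvyy'$, for each edge $yy'$ of $T'_m$ on the arc dual to $uv$;
- $uyy'y''$, for each triangle $yy'y''$ of $T'_m$ on the sphere about $u$.

The first kind is acute by (iii).

In the second kind, the triangles $uvy$ and $uvy'$ are congruent to $uvy_\sigma$, which is acute because it is a face of an acute tetrahedron. As $m\to0$, the dihedral angle at $uv$ tends to $0$, and that at $yy'$ tends to $\angle uyv$. The other four are base angles of the vertex figures at $u$ and $v$. These are isosceles spherical triangles with legs less than $\pi/2$, so their base angles are acute.

In the third kind, $u$ projects to the circumcentre of the small acute triangle $yy'y''$, and the dihedral angles at the long edges differ by $o(1)$ from the angles of that triangle.

As to the sides, the arc leaves $y_\sigma$ by turning about $uv$ away from $w$, and it continues to turn in the same sense. On the sphere about $u$, the triangle $yy'y''$ lies across the arc from the direction of $v$. Hence adjacent tetrahedra lie on opposite sides of their common face. ∎

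(b) Conditions (i)–(iii) are open, and we shall verify them in the limit. If they fail for a sequence of ever finer triangulations, we magnify about the offending points and pass to a subsequence. They then fail in a Euclidean *model*, in which $\Omega$ is a half-space, a wedge or a trihedral cone. This applies in all three geometries.

In a model, write $\Pi_x(p)=|p-x|^2-r_x^2$ for the power of $p$ with respect to the ball about $x$. Suppose that a convex plane region is triangulated by acute triangles, and that the radical centre $o_\sigma$ of each triangle $\sigma$ is interior to $\sigma$ and to its three balls. Then:

(∗) *The open balls cover the region. For every point $p$ of space, the vertices $x$ minimizing $\Pi_x(p)$ span a simplex, and this is $\sigma$ precisely when $p$ projects to $o_\sigma$.*

Indeed, if $o_\sigma=\sum\lambda_xx$ in barycentric coordinates, then $\sum\lambda_x\Pi_x(p)=\Pi_x(o_\sigma)+|p-o_\sigma|^2$ for every $p$; while for $p=\sum\lambda_xx\in\sigma$ we have $\sum\lambda_x\Pi_x(p)=\Pi_x(o_\sigma)-|p-o_\sigma|^2<0$, which gives the covering. Further, the piecewise linear function with values $\Pi_x(p)$ at the vertices has gradient $2(o_\sigma-\bar p)$ on $\sigma$, where $\bar p$ is the projection of $p$. It is therefore convex, and strictly bent across each edge and between consecutive collinear edges. This gives the rest.

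**Lemma 4.** *Given $M$ and $\varepsilon>0$, there are $\Lambda$ and $\varepsilon'>0$ with the following property. Let $\Omega$ be smooth or have bend at most $\varepsilon'$, and let $T_m$ be a regular family on $\partial\Omega$ with constant $M$. For small $m$, the balls of radius $\Lambda m$ form a layer. The face angles of $\Omega'$ exceed $96^\circ$, its bend is less than $\varepsilon$, and its normals are within $\varepsilon$ of the nearby normals of $\partial\Omega$.*

*Proof.* In a half-space with $m=1$ and $\Lambda$ large, (i)–(iii) follow from (∗) and (2). As $\Lambda\to\infty$, the normals of $\Omega'$ tend to the normal of the plane. The face angles tend to the supplements of the angles of $T_m$, which are at least $100^\circ$. Both limits are uniform for given $M$. Fix $\Lambda$ accordingly. When $\varepsilon'$ and $m$ tend to $0$, the latter sufficiently fast, only half-spaces occur as models. ∎

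(c) We now round off the edges.

**Lemma 5.** *Let $\Omega$ have bend $\tau>0$. There is a fine family $T_H$, $H\to0$, on $\partial\Omega$ such that, for small $H$, $T_H$ carries a layer for which $\Omega'$ has bend at most $\frac34\tau$.*

*Proof.* The angles of a normal triangle are at most $\pi/2$ and have sum greater than $\pi$. So each is less than the sum of the other two, which means that the circumcentre is interior. One side subtends at least $2\pi/3$ there. Thus the circumradius $\beta$ satisfies $\sin\beta\le\frac2{\sqrt3}\sin\frac\tau2\le\sin\frac{2\tau}3$, and

$$\beta\le\tfrac23\tau. \tag{5}$$

Let $s>0$ be small, $\eta=s^{3/2}$ and $c=9/10$. Choose a smooth vector field $\xi$ whose inner normal component is $1$ on every face, and put $\hat z=\exp_z(H\xi)$ for $z\in\partial\Omega$. Take the triangulation of Lemma 2 with $\theta_0=45^\circ$ and $m=sH$. The vertices of $T_H$ are:

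- for each face and each vertex $z$ on it, the foot $f$ of $\hat z$ on that face;
- for each edge $zz'$ lying along an edge of $\Omega$, the foot $e$, on that edge of $\Omega$, of the midpoint of $\hat z\hat z'$;
- the corners $v$ of $\Omega$, for which we put $z=v$.

On each face, the points $f$ carry a slightly shrunken copy of the old triangulation. We join this copy to each side by a zigzag of thin triangles $eff'$ and $ee'f$, and we fill each corner with two triangles $vef$. The vertex $x$ arising from $z$ receives the radius given by

$$r_x^2=(1-\eta)\big(\operatorname{dist}(x,\hat z)^2-H^2\big)+c^2H^2 .$$

It suffices to show that, for one sufficiently small $s$, the assertions hold with strict inequalities in all models $Q$, normalized by $H=1$. The shapes of $Q$ form a compact set, and the estimates below are uniform over it. In a model, $\xi$ is constant, and $\hat Q=Q+\xi$ consists of the points of $Q$ at distance at least $1$ from all face planes. The rows of points $e$ and $f$ along an edge have spacing $s$ and are staggered by $s/2$. Also

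$$r_f^2=c^2,\qquad r_x^2=(1-\eta)|x-f|^2+c^2\quad(x=e\text{ or }v,\ f\text{ adjacent to }x).$$

*The triangles.* The thin triangles are isosceles, hence acute for small $s$. In $vef$, the foot of $f$ on the edge of $Q$ lies at a positive distance from $v$, because the circumcentre of the normal triangle is interior. The point $e$ lies $s/2$ beyond this foot, so $vef$ is acute too.

The radical centre $o_\sigma$ depends affinely on $\eta$ and is the circumcentre for $\eta=1$. For $\sigma=ff'f''$ it is always the circumcentre. For $ee'f$ and $vef$ it equals $f$ when $\eta=0$. For $eff'$ it lies on the axis of symmetry, within $O(s^2)$ of $ff'$ when $\eta=0$. Since $\eta\gg s^2$, the point $o_\sigma$ is interior to $\sigma$ in all cases. It is within $O(s)$ of a vertex $f$, and the three spheres meet at height $(c^2-|o_\sigma-f|^2)^{1/2}$ above it. Call this point $y=y_\sigma$. In particular, (∗) applies to each face, and (i) holds.

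*The tetrahedra.* The tetrahedron $ff'f''y$ is acute by (2). For a thin triangle, the plane of symmetry cuts the tetrahedron in an acute triangle that does not degenerate as $s\to0$. The edge orthogonal to this plane has length $s$, so (3) applies.

In $vefy$ the angles at the base are acute. For $\eta=0$, the point $y$ lies over $f$, and the angle at $fy$ is $\angle vfe$. The differences of the two sides of (1) at $vy$ and at $ey$ are then $c^2\langle e-v,f-v\rangle$ and $c^2\langle v-e,f-e\rangle$. All three margins are at least a positive multiple of $s$. Passing to $\eta=s^{3/2}$ moves $y$ by only $O(\eta)$, so $vefy$ is acute.

*Different faces do not interfere.* Let $n_j$ be the inner normals of $Q$, and $d_j$ the distances from the face planes. Let $b$ be a point in the relative interior of a face, edge or vertex of $\hat Q$, and let $x_0$ be its foot on the corresponding face, edge or vertex of $Q$. Then $b-x_0$ is a positive combination of the normals at $b$; at the vertex, this is again the statement about the circumcentre. So $b$ is the point of $\hat Q$ nearest to $x_0$. Every vertex $x$ of the triangulation is such a foot, whence

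$$r_x^2=\operatorname{dist}(x,\hat Q)^2-1+c^2+O(s). \tag{6}$$

In particular the balls keep a distance $\delta>0$ from $\hat Q$, with $\delta$ independent of $s$.

Let $p$ lie in one of the balls, let $b$ be the point of $\hat Q$ nearest to $p$, and let $x_0$ be the foot of $b$. Write $b-p=\sum\mu_jn_j$ with $\mu_j\ge0$, summing over the faces through $b$. Choose a vertex $x_1$ within $O(s)$ of $x_0$. By (6),

$$\Pi_x(p)\ge|p-x|^2-|b-x|^2+1-c^2-O(s)$$

for all vertices $x$, with equality up to $O(s)$ for $x=x_1$. Therefore

$$\Pi_x(p)-\Pi_{x_1}(p)\ge2\sum\mu_jd_j(x)-O(s).$$

Choose $j$ with $\mu_j$ largest, so that $\mu_j\ge\delta/3$. For the vertices $x$ off the $j$th face, $d_j(x)$ is bounded below by a positive constant. Hence, for small $s$, all vertices minimizing $\Pi_x(p)$ lie on the $j$th face, and (ii) follows from (∗). If $p=y_\sigma$ with $\sigma$ in the $j$th face, then $b-p=(1-c)n_j+O(s)$, so this same face is the one selected. Now (∗) gives (iii), the second common point of the three spheres lying outside $Q$.

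*The bend.* An edge of length $O(s)$ subtends an angle $O(s)$ at $y_\sigma$. As $s\to0$, the lengths $|e-f|$ tend to at most $\tan\frac\tau2$. The lengths $|v-f|$ equal $\tan\beta$, and the angle subtended by $ve$ is in the limit smaller than that subtended by $vf$. By (5) and the concavity of $\arctan$, the new bend is at most

$$\arctan\Big(\frac1c\tan\frac{2\tau}3\Big)+O(s)\le\frac{20}{27}\tau+O(s)<\frac34\tau. \qquad∎$$

## 5. PROOF OF THE THEOREM

We call a fine family *fillable* if all its sufficiently fine members have fillings.

(a) We first stack the slabs of Section 2. Let $\Omega$ be a body with face angles at least $96^\circ$, let $g$ be the induced metric on $\partial\Omega$, and let $\lambda$ be a positive continuous function on $\partial\Omega$, smooth on each face. Let $\Theta:\partial\Omega\times[0,1]\to\Omega$ be an embedding, smooth over each face, such that $\Theta(x,0)=x$ and $S=\Theta(\partial\Omega\times\{1\})$ is a smooth surface. Suppose that $d\Theta$ is within $\varepsilon_0$ of an isometry with respect to $g+\lambda^2dt^2$. If $\varepsilon_0$ is a sufficiently small absolute constant, then:

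(∗∗) *If every regular family on $S$ is fillable, then $\partial\Omega$ has a fillable fine family.*

To see this, apply Lemma 2 with $\theta_0=48^\circ$ to the metric $\lambda^{-2}g$. Divide $[0,1]$ into equal intervals of length $(2a+4h)m(1+o(1))$. Over each interval, erect the complex (4) and its mirror image on $T_m$, and map the vertices by $\Theta$.

Up to scale, each resulting tetrahedron is within $O(\varepsilon_0)+o(1)$ of a tetrahedron of Lemma 1. This also holds for tetrahedra lying across an edge of $\Omega$, since the two differentials there agree on a plane and so differ by $O(\varepsilon_0)$. The tetrahedra are therefore acute and properly oriented, and they induce a regular family on $S$. This proves (∗∗).

(b) *Every regular family on the boundary of a smooth body is fillable.*

By Alexander's theorem [8, Theorem 1.1], a smoothly embedded 2-sphere in $\mathbb R^3$ bounds a smooth ball. By the disc theorem [10, Ch. III, §3], the region between it and a small round sphere inside it is diffeomorphic to $\mathbb S^2\times[0,1]$. So there is a smooth function $f$, without critical points near this region, whose level surfaces $S_t$, $0\le t\le1$, lead from a small round sphere $S_0$ out to the given boundary $S_1$.

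Regular families on $S_0$ are filled by cones from the centre, as in Lemma 3. It thus suffices to find $\delta>0$ such that the assertion passes from $S_{t'}$ to $S_t$ whenever $0<t-t'<\delta$.

Given a regular family $T_m$ on $S_t$, take the layer of Lemma 4 with a small $\varepsilon$. For small $m$, the sphere $\partial\Omega'$ is close to $S_t$ and nearly orthogonal to $\nabla f$. It therefore meets each gradient line exactly once. For $x\in\partial\Omega'$, let $\Theta(x,u)$ be the point of the gradient line through $x$ at which $f=(1-u)f(x)+ut'$, and put $\lambda(x)=(t-t')/|\nabla f(x)|$. Then $d\Theta$ is within $O(\delta+\varepsilon)+o(1)$ of an isometry, with constants depending only on $f$. By (∗∗), $\partial\Omega'$ has a fillable fine family. By Lemma 3, $T_m$ has a filling.

(c) *There is $\varepsilon'>0$ such that every body with bend at most $\varepsilon'$ has a fillable fine family.*

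Lemma 2 with $\theta_0=45^\circ$ gives a regular family with $M=2$. By Lemmas 3 and 4, it suffices to treat a body $\Omega$ with face angles at least $96^\circ$ and bend less than a suitable absolute constant $\varepsilon$.

A partition of unity gives a smooth unit vector field $\xi$ within $O(\varepsilon)$ of the inner normal on every face. Near $\partial\Omega$, let $\varphi$ be the time taken by its flow from $\partial\Omega$. This function is continuous and piecewise smooth, and $\nabla\varphi=\xi+O(\varepsilon)$. Fix a small constant $\lambda>0$. Mollifying $\varphi$, we obtain a smooth $\tilde\varphi$ with $|\tilde\varphi-\varphi|<\varepsilon\lambda$ and $\nabla\tilde\varphi=\xi+O(\varepsilon)$.

The flow line from $x\in\partial\Omega$ reaches the smooth sphere $S=\{\tilde\varphi=\lambda\}$ at a time $U(x)=\lambda(1+O(\varepsilon))$, and $|dU|=O(\varepsilon)$. Let $\Theta(x,u)$ be the point reached at time $uU(x)$. Then (∗∗) and (b) apply.

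(d) *For every body with positive bend, the family $T_H$ of Lemma 5 is fillable.*

Suppose that the bend is at most $(\frac43)^n\varepsilon'$, with $n\ge1$. For each small $H$, the body $\Omega'$ of Lemma 5 has bend at most $(\frac43)^{n-1}\varepsilon'$. It has a fillable fine family, by (c) if $n=1$ and by induction on $n$ otherwise. Lemma 3 then gives a filling of $T_H$.

(e) Let us finally turn to $K$. Place balls of a small radius $R$ at its vertices. Along each edge place a chain of balls of radius $\rho\ll R$, with centres equally spaced at a distance between $\rho/2$ and $\rho$, the first and last centres lying on the vertex spheres. Two consecutive centres $u,u'$, one of which may be a vertex of $K$, form an acute isosceles triangle with any common point of their spheres.

Remove the open balls from a polytope $P$ of $K$. What remains has one plane face for each facet of $P$ and one spherical face for each ball centred on $P$. At each corner, two consecutive spheres meet a plane through their centres. The normal triangle there has two right angles and an acute one. So we obtain a body $\Omega_P$.

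We construct the triangulations $T_H$ of Lemma 5 for all $\Omega_P$ at once. We use the same $s$ and $H$, and we apply Lemma 2 to the union of the surfaces $\partial\Omega_P$. Bodies sharing a plane face are mirror images of one another near that face, so we may give their fields $\xi$ the same tangential component on it. The triangulations $T_H$ then agree on common faces. By (d), they all have fillings when $H$ is small.

Add the tetrahedra $uyy'y''$ for the triangles of $T_H$ on the sphere about $u$, and $uu'yy'$ for the edges of $T_H$ on the arc common to consecutive spheres. As in Lemma 3, for small $H$ these are acute, and adjacent ones lie on opposite sides of their common face.

The triangles that remain unmatched are those of $T_H$ on the plane faces, together with triangles $uyy'$ and $uu'y$ lying in the facets of $P$. They triangulate $\partial P$, and polytopes with a common facet or edge induce the same subdivision on it. By the degree principle, applied in a projective chart of $X$, the tetrahedra triangulate each $P$. The theorem is proved. ∎
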